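# On the NTK Margin of Randomly Initialized Multi-head Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent provably trains multi-head softmax attention when the neural tangent kernel (NTK) at initialization separates the data with a margin. It has been open whether a random initialization does so, and how its margin compares with the margin the model itself can reach. We answer both questions for arbitrary data. Suppose that some attention layer, with any number of heads and key-query spectral norms at most $B$, has margin $\gamma$. Initialize each head as a Gaussian matrix with its own uniformly random variance. Then, with enough heads, the NTK margin is at least $\gamma^{O(B^2)}$ if the target heads have low rank, and at least $d^{-O(B^2\log(1/\gamma))}$ in general, whatever the context length. Hence plain gradient descent learns every bounded-norm attention layer under every data distribution. The exponent $B^2$ cannot be lowered to $B^{2-\alpha}$ by any kernel, and for fixed $B$ the dependence on margin and rank is optimal up to a constant in the exponent. A common variance does not suffice: however it is tuned, the best dimension-free margin is then $\exp(-\Theta(\log^2(1/\gamma)))$.

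## 1 Introduction

Finite-time guarantees for training multi-head attention on general data rest on a hypothesis about its tangent kernel. Deora et al. (2024) showed that gradient descent (GD) with polylogarithmically many heads reaches train and test loss $\widetilde O(1/n)$, provided the NTK features at initialization separate the data with a margin. Arda et al. (2026) obtained regression guarantees for a related model, provided the target lies in a bounded subset of the kernel's function space. The more natural hypothesis is that *some attention layer* fits the data, and no general quantitative link between the two was known.

Deora et al. verified their hypothesis for one data model, at a data-dependent initialization. They then asked three questions. Does random initialization give NTK separability, and with what margin? Which other initializations work? How far below the model's global margin is the best NTK margin?

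In this work we answer these questions in the worst case over the data.

**Contributions.** Section 2 defines a class of *teachers*: attention layers with any number of heads, whose key-query matrices have spectral norm at most $B$ and Frobenius norm at most $B\sqrt r$. It also introduces the *mixed-temperature initialization*, in which each head draws its variance uniformly from $[0,1]$. This initialization has no parameter to tune and does not look at the data.

Section 3 bounds derivatives of attention of every order, independently of the dimension $d$ and the context length $T$.

Section 4 contains the main result. If a teacher has margin $\gamma$, then the NTK margin is at least
$$(2+r/N)^{-O(N)},\qquad N=B^2\log(4/\gamma).$$
We deduce training and generalization bounds for GD that assume nothing about the kernel. They include an agnostic bound valid for every distribution.

Section 5 shows that little can be improved. At constant $\gamma$, every kernel has worst-case margin at most $(2r)^{-B^{2-o(1)}}$. At constant $B$, our exponent is optimal in $\gamma$ and $r$ jointly, up to a constant factor. We also determine the worst-case margin of Gaussian initialization with a common variance. It is superpolynomially smaller than that of mixed temperatures.

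Section 6 outlines the arguments and Section 7 states what remains open. Full proofs are in the appendix.

**Related work.** Hron et al. (2020) derived the infinite-head kernels of attention. The closest work on what random heads can represent is Fu et al. (2023), who treat ReLU attention with frozen key-query matrices and targets given by tensor power series. We keep the softmax, whose normalization couples all tokens, and our targets are attention layers themselves. Petit et al. (2026) show that limits of the mean-field flow are global minimizers, without a rate. Chen & Li (2024) learn non-degenerate layers from uniformly random Boolean tokens, in time exponential in a power of the number of heads. Bhattamishra et al. (2026) and Kim & Kim (2026) use value queries. To our knowledge, no earlier result shows that GD on attention learns a general attention layer under an arbitrary distribution.

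For fully-connected networks, the step from an NTK margin to GD guarantees is well understood (Ji & Telgarsky, 2020; Taheri & Thrampoulidis, 2023), and Daniely (2017) showed that SGD learns the conjugate kernel class. Shalev-Shwartz et al. (2011) gave a kernel that approximates sigmoid neurons of norm $B$ to accuracy $\gamma$ with norm $\exp(O(B\log(B/\gamma)))$. Kernel lower bounds for halfspaces are in Daniely et al. (2014). Our results show that for attention the exponent is essentially quadratic in $B$.

## 2 Preliminaries

**Notation.** We write $\varphi$ for the softmax, applied row-wise to matrices, and $\mathrm{sig}(z)=1/(1+e^{-z})$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices and tensors), and $\|\cdot\|_{\rm op}$ is the spectral norm. The matrix $G\in\mathbb R^{d\times d}$ has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line.

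**Multi-head self-attention.** We use the model of Deora et al. (2024). Inputs lie in the set $\mathcal X$ of matrices $X\in\mathbb R^{T\times d}$ whose rows satisfy $\|x_t\|\le1$. Let
$$A(W;X)=\varphi(XWX^\top)X,\qquad\text{with rows}\quad a_t(W;X)=X^\top\varphi(XW^\top x_t).$$
The model with parameters $\theta=(U_h,W_h)_{h\in[H]}$, where $U_h\in\mathbb R^{T\times d}$ and $W_h\in\mathbb R^{d\times d}$, is
$$\Phi(X;\theta)=\frac1{\sqrt H}\sum_{h\in[H]}\langle U_h,A(W_h;X)\rangle .$$

**Training.** With $\ell(z)=\log(1+e^{-z})$ and labels $y\in\{\pm1\}$, put $\widehat L(\theta)=\frac1n\sum_i\ell(y_i\Phi(X_i;\theta))$ and $L(\theta)=\mathbb E\,\ell(y\Phi(X;\theta))$. GD updates all parameters by $\theta_{k+1}=\theta_k-\eta\nabla\widehat L(\theta_k)$.

**Margins.** Since $\|A(W;X)\|\le\sqrt T$, we measure margins in units of $\sqrt T$. The *NTK margin* of a data set at $\theta_0$ is
$$\Gamma(\theta_0)=\frac1{\sqrt T}\max_{\|v\|\le1}\min_{i\in[n]}y_i\langle\nabla\Phi(X_i;\theta_0),v\rangle .$$

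**Definition 1 (Teachers).** For $B,r\ge1$, the class $\mathcal F(B,r)$ consists of all finite sums $f(X)=\sum_j\langle U_j,A(W_j;X)\rangle$ with
$$\sum_j\|U_j\|\le1,\qquad\|W_j\|_{\rm op}\le B,\qquad\|W_j\|^2\le rB^2 .$$
A data set or distribution is *$(B,r,\gamma)$-separable* if some $f\in\mathcal F(B,r)$ has $yf(X)\ge\gamma\sqrt T$ on it (almost surely). Here $0<\gamma\le1$.

Given the second constraint, the third holds when the heads have rank at most $r$, and it is vacuous for $r=d$.

**Definition 2 (Mixed-temperature initialization).** Set $U_h=0$ and $W_h=\sqrt{s_h}\,G_h$, where $s_h\sim\mathrm{Unif}[0,1]$, the $G_h$ are copies of $G$, and all are independent.

## 3 High-order derivative bounds of softmax attention

**Lemma 1 (Softmax derivatives).** For all $z\in\mathbb R^T$ and $k\ge0$,
$$\sum_{\tau_0,\dots,\tau_k\in[T]}|\partial_{\tau_1}\cdots\partial_{\tau_k}\varphi_{\tau_0}(z)|\le2^kk!.$$

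By the chain rule,
$$\nabla_W^ka_t=\sum_{\tau_0,\dots,\tau_k}(\partial_{\tau_1}\cdots\partial_{\tau_k}\varphi_{\tau_0})(XW^\top x_t)\;x_{\tau_0}\otimes x_tx_{\tau_1}^\top\otimes\cdots\otimes x_tx_{\tau_k}^\top. \tag{1}$$
Every tensor factor has norm at most one, so norms and traces of (1) are both controlled by Lemma 1. Together with $\sum_t\|u_t\|\le\sqrt T\|U\|$ for the rows $u_t$ of $U$, this gives the following.

**Corollary 1 (Model bounds).** Let $X\in\mathcal X$ and let $\Delta$ be the Laplacian in $W$.

1. $\|\nabla_W^ka_t\|\le2^kk!$ and $\|\Delta^ka_t\|\le4^k(2k)!$.
2. The map $(U,W)\mapsto\langle U,A(W;X)\rangle$ has $U$-gradient of norm at most $\sqrt T$, $W$-gradient of norm at most $2\sqrt T\|U\|$, and Hessian of spectral norm at most $\sqrt T(2+8\|U\|)$.

## 4 Main results

### 4.1 Margin bounds

Random heads can reproduce any fixed head, uniformly over inputs of every length.

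**Proposition 1 (Representation).** For $\epsilon\in(0,1/2]$, put $N_\epsilon=B^2\log(1/\epsilon)$ and $M(\epsilon)=(2+r/N_\epsilon)^{CN_\epsilon}$. Suppose $\|W_\star\|_{\rm op}\le B$ and $\|W_\star\|^2\le rB^2$. Then there is a scalar function $p$ with $|p|\le M(\epsilon)$ such that, for every $T$, $X\in\mathcal X$ and $t\in[T]$,
$$\big\|\mathbb E_{s,G}\big[p(s,G)\,a_t(\sqrt sG;X)\big]-a_t(W_\star;X)\big\|\le\epsilon,\qquad s\sim\mathrm{Unif}[0,1].$$

We take $C\ge2$, so that $M(\epsilon)\ge1/\epsilon$.

**Theorem 1 (NTK margin).** Fix a $(B,r,\gamma)$-separable data set of size $n$, and let
$$N=B^2\log(4/\gamma),\qquad\gamma_\star=(2+r/N)^{-CN}.$$
If $H\ge8\log(n/\delta)/\gamma_\star^2$, then with probability at least $1-\delta$ the mixed-temperature initialization satisfies $\Gamma(\theta_0)\ge\gamma_\star$. The separating vector can be taken to have no $W$-component.

If $r\le N$, this reads $\gamma_\star\ge(\gamma/4)^{CB^2}$, with no dependence on $d$, $T$ or the number of teacher heads. With no restriction on rank, it reads $\gamma_\star\ge(d+2)^{-CB^2\log(4/\gamma)}$.

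**Remark 1 (The global margin).** Deora et al. ask for a comparison with $\max_{\|\theta\|=\sqrt2}\min_iy_i\Phi(X_i;\theta)$. Suppose this maximum is $\gamma\sqrt T>0$, for any number of heads. Then $\Phi(\cdot;\theta)/\sqrt2\in\mathcal F(\sqrt2,1)$ by Cauchy–Schwarz. Theorem 1 gives an NTK margin of at least $(\gamma/6)^C$, a fixed power of the global margin.

### 4.2 Training and generalization bounds

**Theorem 2 (GD learns attention).** Run GD with $\eta=1/T$ from the mixed-temperature initialization, on $n\ge3$ independent samples from a distribution on $\mathcal X\times\{\pm1\}$.

**(a)** Suppose the distribution is $(B,r,\gamma)$-separable. Let $D=2\log(n)/\gamma_\star$ and $H\ge10^4D^6+8\log(n/\delta)/\gamma_\star^2$. With probability at least $1-2\delta$, after $n$ steps,
$$\widehat L(\theta_n)\le\frac{D^2}n,\qquad L(\theta_n)\le\frac{CD^2\big(\log^3n+\log(1/\delta)\big)}n .$$

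**(b)** Let the distribution be arbitrary. Fix $f\in\mathcal F(B,r)$, $\Lambda\ge1$ and $\epsilon\in(0,1]$. Put $M=M(\epsilon/(10\Lambda))$ and $K=\lceil M^4\rceil$. If $n\ge M^C\log(2/\delta)$ and $H\ge M^C\log(2n/\delta)$, then with probability at least $1-3\delta$,
$$L(\theta_K)\le\mathbb E\,\ell\big(y\Lambda f(X)/\sqrt T\big)+\epsilon .$$

For fixed $B$ and $r$, the numbers of heads, steps and samples are thus polynomial in $1/\gamma$ or $\Lambda/\epsilon$, and independent of $d$ and $T$. A head can concentrate on one of $T$ well-separated tokens once $B$ is of order $\log T$. Layers of that norm and of any rank are learned in quasi-polynomial time.

## 5 Can the margin be improved?

### 5.1 Arbitrary kernels

A *feature map* is a map $\Psi$ from $\mathcal X$ to the unit ball of a Hilbert space. Its margin on a data set is $\mathrm{mar}(\Psi)=\max_{\|v\|\le1}\min_iy_i\langle\Psi(X_i),v\rangle$. At the mixed-temperature initialization, $\nabla\Phi(\cdot;\theta_0)/\sqrt T$ is a feature map.

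**Theorem 3 (Limits of all kernels).**

**(a)** For every $\alpha\in(0,1)$ there is $B_\alpha$ such that the following holds for $B\ge B_\alpha$ and $r\ge1$. There are $T\le B^{O_\alpha(1)}$ and $d\le2r+B^{O(1)}$ such that every feature map satisfies
$$\mathrm{mar}(\Psi)\le(2r)^{-B^{2-\alpha}}$$
on some $(B,r,1/20)$-separable data set.

**(b)** Let $B,r\ge1$ and $\gamma\le(7B)^{-2}$, and suppose $k=\lfloor B\log(1/\gamma)/122\rfloor\ge1$. With $T=2$ and some $d=O(k+r)$, every feature map satisfies
$$\mathrm{mar}(\Psi)\le(2+r/k)^{-k/10}$$
on some $(B,r,\gamma)$-separable data set.

For random $\Psi$ with $\mathbb E\|\Psi(X)\|^2\le1$ for all $X$, both bounds hold for $(\mathbb E\,\mathrm{mar}(\Psi)^2)^{1/2}$.

The theorem covers the normalized NTK of any architecture at any data-independent initialization. Combined with Theorem 1, it determines the best worst-case margin in two regimes, and shows that mixed temperatures attain it in both.

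- For fixed $\gamma\le1/20$ and $B\to\infty$, it is $(2r)^{-B^{2\pm o(1)}}$, uniformly in $r$.
- For fixed $B$ and $\gamma\to0$, it is $\big(2+r/\log(1/\gamma)\big)^{-\Theta(\log(1/\gamma))}$, uniformly in $r$.

The proof of (b) produces at least $(2+r/k)^{k/5}$ teachers with pairwise uncorrelated labels. In the second regime a bound of the same form therefore holds for all statistical-query algorithms (Blum et al., 1994).

### 5.2 Gaussian initialization

A *Gaussian initialization of scale $\sigma$* has $W_h=\sigma G_h$. The decoders $U_h$ are independent of these matrices and satisfy $\mathbb E[\mathrm{vec}(U_h)\mathrm{vec}(U_h)^\top]\preceq I$. Zero and standard Gaussian decoders are both allowed.

**Theorem 4 (A common temperature).**

**(a)** If $\sigma^2=\gamma/48$, Theorem 1 holds for Gaussian initialization with $\gamma_\star$ replaced by $\exp(-C_{B,r}\log^2(4/\gamma))$.

**(b)** There is an absolute constant $C_0$ such that, for every $\gamma\le c$, the following holds for infinitely many $T$, with $d=T^2+2T+2$. For every $\sigma\ge0$ there is a $(1,1,\gamma)$-separable data set on which, for every $H$,
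$$\big(\mathbb E\,\Gamma(\theta_0)^2\big)^{1/2}\le\begin{cases}C/\sqrt T,&\sigma^2\ge C_0\sqrt\gamma,\\ \exp(-c\log^2(1/\gamma)),&\sigma^2<C_0\sqrt\gamma.\end{cases}$$

So a constant scale such as $\sigma=1$ admits no dimension-free margin at all. For fixed $B$ and $r$, the best common scale gives $\exp(-\Theta(\log^2(1/\gamma)))$, whereas mixed temperatures give $\gamma^{O(1)}$.

## 6 Proof sketch of Sections 4 and 5

**Lower bounds on the margin.** Reweighting Gaussian heads moves their mean to $W_\star$, at a cost exponential in $B^2/s$. The result is the noisy head $\mathbb E\,a_t(W_\star+\sqrt sG)$, whose bias is of order $s$. Taking $s\approx\epsilon$ would be too costly. We take $s\approx1/\log(1/\epsilon)$ and cancel the bias by extrapolating in $s$, as in the simulation-extrapolation method of Cook & Stefanski (1994). Corollary 1 makes the extrapolation error independent of $d$ and $T$. To get the right dependence on $r$, we keep only the Hermite components of the weight that a single query can see. Theorem 2 then follows by a comparator argument of the kind used by Ji & Telgarsky (2020) and Deora et al. (2024).

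**Upper bounds for all kernels.** A head of norm $B$ can store about $B^2$ bits, and evaluate on them a DNF formula written in the context. Sherstov (2022) constructed DNF formulas of nearly linear approximate degree. We turn this into a statement about signs by composing with a gapped majority, an idea of Bouland et al. (2017). We pass to kernels by the pattern matrix method (Sherstov, 2011). Part (b) computes a parity with a rational function in the style of Newman (1964).

**A common temperature.** Identical tokens share one random logit, while orthogonal tokens average their exponentiated logits and gain a factor $e^{s/2}$. At a single temperature, a change in the geometry of the tokens can therefore cancel a change in their number. A teacher with no noise in its logits sees the difference. This fails only at very small temperatures, where the features are nearly low-degree polynomials and miss parities.

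## 7 Concluding remarks

At the mixed-temperature initialization, NTK separability follows from separability by any bounded-norm attention layer. We determined the loss in margin in each of the two regimes of Section 5.1.

Three points remain open. First, when $B$ and $1/\gamma$ grow together, a gap remains between our exponent $B^2\log(1/\gamma)$ and the exponents $B^{2-o(1)}$ and $B\log(1/\gamma)$ of Theorem 3. Second, Theorems 3 and 4 bound kernel margins, and do not show that GD fails once it leaves the kernel regime. Third, we train the merged matrix $W$, so a student with separate low-rank key and query matrices is not covered.

## A Derivative Calculations

**Proof of Lemma 1.** For a monomial in the softmax coordinates,
$$\partial_\tau(\varphi_{i_1}\cdots\varphi_{i_m})=\varphi_{i_1}\cdots\varphi_{i_m}\Big(\sum_{l=1}^m\mathbf 1\{i_l=\tau\}-m\varphi_\tau\Big).$$
Expand derivatives by this rule without cancelling terms. Derivatives of order $j-1$ are signed sums of monomials of degree at most $j$. One more derivative, summed over $\tau$, multiplies the total absolute value of the terms by at most $2j$. At order zero the total is $\sum_{\tau_0}\varphi_{\tau_0}=1$. ∎

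## B Margin Analysis

Fix $X\in\mathcal X$, $t\in[T]$ and a unit vector $u$, and write $g(W)=\langle u,a_t(W;X)\rangle$. Then $|g|\le1$, and each derivative of $g$ is bounded. None of the weights constructed below depends on $X$, $t$ or $u$.

### B.1 Key lemmas

**Lemma 2 (Removing the noise).** Let $k\ge1$ and $s_0=1/(16k)$. There is a function $q$ supported on $[s_0,2s_0]$, with $|q|\le50^k$, such that
$$\Big|\int_0^1q(s)\,\mathbb E\,g(W_\star+\sqrt sG)\,ds-g(W_\star)\Big|\le2^{-k}.$$

*Proof.* Let $F(s)=\mathbb E\,g(W_\star+\sqrt sG)$. By the heat equation and Corollary 1, for $s\ge0$,
$$|F^{(k)}(s)|=2^{-k}\,|\mathbb E\,\Delta^kg(W_\star+\sqrt sG)|\le2^k(2k)!.$$
For $w\in[0,1)$, take the $k$ nodes $z_j(w)=s_0(1+(j+w)/k)$, $0\le j<k$. Let $l_j(w)=\prod_{i\ne j}z_i/(z_i-z_j)$ be their Lagrange weights at $0$. The interpolation remainder gives
$$\Big|F(0)-\sum_jl_j(w)F(z_j(w))\Big|\le(2s_0)^k\,\frac{2^k(2k)!}{k!}\le(8ks_0)^k=2^{-k}.$$
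Define $q(z_j(w))=(k/s_0)\,l_j(w)$ and integrate over $w$. Finally,
$$|l_j|\le\frac{(2k)^{k-1}}{j!\,(k-1-j)!}\le\frac{(4k)^{k-1}}{(k-1)!}\le\frac{(4e)^k}4,$$
so $|q|\le4k^2(4e)^k\le(16e)^k\le50^k$. ∎

**Lemma 3 (Moving the mean).** Fix $s>0$. Let $E_j$ be the $j$-th Taylor coefficient at $0$ of $E(\lambda)=\mathbb E\,g(\lambda W_\star+\sqrt sG)$. There are pairwise orthogonal polynomials $p_{j,s}(G)$ with $\mathbb E[p_{j,s}(G)g(\sqrt sG)]=E_j$, such that for every integer $m\ge1$ and all $j\le m$,
$$\mathbb E\,p_{j,s}^2\le\frac{(B^2/s)^j}{j!}\,e^{2m}(2+r/m)^m. \tag{2}$$
Moreover, if $b\ge B^2/s$ and $m\ge4b$, then $|E(1)-\sum_{j\le m}E_j|\le e^{-b/2}$.

*Proof.* Let $\mathrm{He}_j$ be the Hermite tensor of order $j$. We use three standard facts, for symmetric tensors $S$: the identity $\mathbb E[\langle S,\mathrm{He}_j(G)\rangle\beta(G)]=\langle S,\mathbb E\nabla^j\beta(G)\rangle$, the identity $\mathbb E\langle S,\mathrm{He}_j(G)\rangle^2=j!\|S\|^2$, and orthogonality of different orders.

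View $W_\star^{\otimes j}$ as an operator on $(\mathbb R^d)^{\otimes j}$. It commutes with the orthogonal projection $P_j$ onto symmetric tensors. Put $S_j=P_jW_\star^{\otimes j}$, which is symmetric as an element of $(\mathbb R^{d\times d})^{\otimes j}$, and define
$$p_{j,s}(G)=\frac{\langle S_j,\mathrm{He}_j(G)\rangle}{j!\,s^{j/2}}.$$
By (1), $\nabla^jg$ is a combination of the operators $x_t^{\otimes j}(x_{\tau_1}\otimes\cdots\otimes x_{\tau_j})^\top$. Since $P_jx_t^{\otimes j}=x_t^{\otimes j}$, we have $\langle S_j,\nabla^jg\rangle=\langle W_\star^{\otimes j},\nabla^jg\rangle$. Hence $\mathbb E[p_{j,s}(G)g(\sqrt sG)]=E_j$.

Next, $\|S_j\|^2=\mathrm{tr}\big(P_j(W_\star W_\star^\top)^{\otimes j}\big)$ is the complete homogeneous symmetric polynomial of degree $j$ in the eigenvalues $\mu_i$ of $W_\star W_\star^\top$. These satisfy $\mu_i\le B^2$ and $\sum_i\mu_i\le rB^2$. So for $0<w\le1/2$,
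$$\sum_j\|S_j\|^2(w/B^2)^j=\prod_i(1-w\mu_i/B^2)^{-1}\le e^{2wr}.$$
Taking $w=(2+r/m)^{-1}$ gives $\|S_j\|^2\le B^{2j}e^{2m}(2+r/m)^m$ for $j\le m$. This is (2).

For the last claim, write $x_t=\|x_t\|\hat x$ with $\|\hat x\|=1$. The function $g$ depends on $W$ only through $W^\top\hat x$. Therefore $E(\lambda)=\mathbb E\,\beta(\zeta+\lambda h)$ for a function $|\beta|\le1$, where $\zeta\sim\mathcal N(0,I_d)$ and $h=W_\star^\top\hat x/\sqrt s$ has $\|h\|^2\le b$. A Gaussian change of measure gives
$$E(\lambda)=\mathbb E\big[\beta(\zeta)\,e^{\lambda\langle h,\zeta\rangle-\lambda^2\|h\|^2/2}\big].$$
The coefficients of $\lambda^j$ in the exponential are orthogonal, with squared norms $\|h\|^{2j}/j!$. By Cauchy–Schwarz, the square of $\sum_{j>m}E_j$ is at most $\sum_{j>m}b^j/j!\le e^{-m}e^{eb}\le e^{-b}$. ∎

### B.2 Proof of Proposition 1

Let $k=\lceil\log_2(3/\epsilon)\rceil$, $b=B^2/s_0=16kB^2$ and $m=\lceil4b\rceil$. Then $N_\epsilon\le m\le CN_\epsilon$. Set
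$$\bar p(s,G)=q(s)\sum_{j\le m}p_{j,s}(G).$$
By Lemmas 2 and 3,
$$\big|\mathbb E[\bar p\,g(\sqrt sG)]-g(W_\star)\big|\le2^{-k}+50^ke^{-8k}\le2\epsilon/3,$$
$$\mathbb E\,\bar p^2\le P:=2500^k\,e^{b+2m}(2+r/m)^m .$$
Let $p=\bar p\,\mathbf 1\{|\bar p|\le3P/\epsilon\}$. Then $\mathbb E|p-\bar p|\le\epsilon/3$, and $3P/\epsilon\le M(\epsilon)$ for a suitable $C$. The function $p$ does not depend on $u$, so the supremum over $u$ gives the claim. ∎

Apply the proposition to each head of a teacher $f$, obtaining weights $p_j$, and put $V=\sum_jp_jU_j$. Then
$$\|V(s,G)\|\le M(\epsilon),\qquad\sup_{X\in\mathcal X}\big|\mathbb E\langle V(s,G),A(\sqrt sG;X)\rangle-f(X)\big|\le\epsilon\sqrt T. \tag{3}$$

### B.3 Proof of Theorem 1

Use (3) with $\epsilon=\gamma/4$, and write $M=M(\gamma/4)$ and $V_h=V(s_h,G_h)$. Choose the constant in $\gamma_\star$ so that $\gamma_\star\le\gamma/(2M)$.

For each $i$, the variables $y_i\langle V_h,A(W_h;X_i)\rangle/\sqrt T$ are independent, lie in $[-M,M]$, and have mean at least $3\gamma/4$. By Hoeffding's inequality, their average is below $\gamma/2$ with probability at most $\exp(-H\gamma^2/(32M^2))\le\delta/n$. Outside these $n$ events, the vector with $U$-components $V_h/(M\sqrt H)$ has norm at most one and certifies $\Gamma(\theta_0)\ge\gamma/(2M)$. ∎

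## C Training and Generalization Analysis

### C.1 Key lemmas

**Lemma 4 (GD near initialization).** Let $\theta_0=(0,W^0)$, $\theta^*=(U^*,W^0)$ and $\epsilon_0\in(0,1]$, and put $\bar L=\frac1n\sum_i\ell(y_i\Phi(X_i;\theta^*)-\epsilon_0)$. Suppose $D\ge1$ satisfies
$$T\|U^*\|^2\le D^2,\qquad K\bar L\le D^2,\qquad\sqrt H\ge100D^3/\epsilon_0 .$$
Then the iterate $\theta_K=(U^K,W^K)$ of GD with $\eta=1/T$ satisfies
$$\widehat L(\theta_K)\le\bar L+\frac{T\|U^*\|^2}{2K},\qquad\|\theta_K-\theta_0\|\le\frac{3D}{\sqrt T},\qquad\sup_{X\in\mathcal X}|\Phi(X;\theta_K)-\Phi(X;U^K,W^0)|\le\epsilon_0 .$$

*Proof.* The Hessian of $\Phi$ is block diagonal over heads. On the ball of radius $5D/\sqrt T$ around $\theta_0$, Corollary 1 therefore gives
$$\|\nabla\Phi\|^2\le T+\frac{100D^2}H\le2T,\qquad\|\nabla^2\Phi\|_{\rm op}\le\frac{42D\sqrt T}{\sqrt H}\le\frac T2 .$$
As $|\ell'|\le1$ and $0\le\ell''\le1/4$, the loss $\widehat L$ is $T$-smooth on this ball.

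We show by induction that $\|\theta_k-\theta^*\|^2\le3D^2/T$ for $k\le K$. Suppose this holds up to $k<K$. The next step has length at most $\sqrt{2/T}$, so it stays in the ball, and
$$\tfrac\eta2\|\nabla\widehat L(\theta_k)\|^2\le\widehat L(\theta_k)-\widehat L(\theta_{k+1}).$$
The linearization of $\Phi$ at $\theta_k$, evaluated at $\theta^*$, has error at most $63D^3/\sqrt H\le\epsilon_0$. Since $\ell$ is convex and decreasing,
$$\widehat L(\theta_k)+\langle\nabla\widehat L(\theta_k),\theta^*-\theta_k\rangle\le\bar L .$$
Expanding the square and using these two inequalities,
$$\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2+2\eta\big(\bar L-\widehat L(\theta_{k+1})\big).$$
Summing gives $\|\theta_{k+1}-\theta^*\|^2\le D^2/T+2K\bar L/T\le3D^2/T$. This closes the induction and gives the second claim. The same sum, with monotonicity of the loss, gives the first.

By Corollary 1, the difference in the third claim is at most
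$$\frac{2\sqrt T}{\sqrt H}\sum_h\|U_h^K\|\,\|W_h^K-W_h^0\|\le\frac{\sqrt T\,\|\theta_K-\theta_0\|^2}{\sqrt H}\le\frac{9D^2}{\sqrt H}\le\epsilon_0.\qquad∎$$

We also use Theorem 1 of Srebro et al. (2010). Take a nonnegative $1$-smooth loss, and a class with worst-case Rademacher complexity $\mathcal R_n$ on which the loss varies by at most $b$. With probability at least $1-\delta$, every member of the class satisfies
$$L\le\widehat L+C\Big(\sqrt{\widehat L\,\omega}+\omega\Big),\qquad\omega=\mathcal R_n^2\log^3n+\frac{b\log(1/\delta)}n. \tag{4}$$
We condition on $W^0$ and apply this to the linear class $\{\Phi(\cdot;U,W^0):\|U\|\le3D/\sqrt T\}$. For this class, $\mathcal R_n\le3D/\sqrt n$ and $b\le6D$.

### C.2 Proof of Theorem 2

**(a)** Let $v$ be the separator of Theorem 1, and take $U^*=Dv/\sqrt T$, $\epsilon_0=1$ and $K=n$. The model is linear in $U$, so $y_i\Phi(X_i;\theta^*)\ge D\gamma_\star\ge1+\log n$. Thus $\bar L\le1/n$, and Lemma 4 gives $\widehat L(\theta_n)\le D^2/n$.

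Since $\ell(z-1)\le e\,\ell(z)$, the losses of $\theta_n$ and of $(U^n,W^0)$ agree within a factor $e$ at every point. Now apply (4) to the latter.

**(b)** Let $L^*=\mathbb E\,\ell(y\Lambda f(X)/\sqrt T)\le\Lambda+1$, and recall that $M\ge10\Lambda/\epsilon$. Take $V$ from (3) with accuracy $\epsilon/(10\Lambda)$. Set $U_h^*=\Lambda V(s_h,G_h)/\sqrt{HT}$ and $\epsilon_0=\epsilon/10$.

By (3) and Hoeffding's inequality over the heads, with probability at least $1-\delta$,
$$|\Phi(X_i;\theta^*)-\Lambda f(X_i)/\sqrt T|\le2\epsilon/10\qquad\text{for all }i.$$
By Hoeffding's inequality over the sample, with probability at least $1-\delta$ the empirical loss of $\Lambda f/\sqrt T$ is at most $L^*+\epsilon/10$. Hence $\bar L\le L^*+4\epsilon/10\le M$. Also $T\|U^*\|^2\le\Lambda^2M^2$.

Lemma 4 now applies with $D=M^3$ and gives $\widehat L(\theta_K)\le L^*+\epsilon/2$. Passing to $(U^K,W^0)$, applying (4), and passing back cost at most $\epsilon/10$ each, when $C$ is large enough. ∎

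## D Proofs for Section 5.1

### D.1 Preliminaries

For any distribution supported on a data set,
$$0\le\mathrm{mar}(\Psi)\le\|\mathbb E[y\Psi(X)]\|. \tag{5}$$
We always bound the right side. A random $\Psi$ can be viewed as a deterministic map into an $L^2$ space, so the random case follows from the deterministic one.

We specify token $\tau$ by a query $\mathsf q_\tau$, a key $\mathsf k_\tau$ and a scalar value $\mathsf v_\tau$, each of norm at most one, and put $x_\tau=(\mathsf q_\tau,\mathsf k_\tau,\mathsf v_\tau)/\sqrt3$.

By *the head $Q$* we mean the following pair. The matrix $W$ has $3Q$ in its query-key block and zeros elsewhere. Every row of $U$ is $T^{-1/2}$ times the unit vector of the value coordinate, so $\|U\|=1$. The output of this head is
$$\sqrt{T/3}\cdot\frac1T\sum_t\frac{\sum_\tau e^{\mathsf q_t^\top Q\mathsf k_\tau}\,\mathsf v_\tau}{\sum_\tau e^{\mathsf q_t^\top Q\mathsf k_\tau}}. \tag{6}$$

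### D.2 Proof of Theorem 3(a)

We use Theorem 1.1 of Sherstov (2022): for every fixed $\delta>0$ there is a DNF formula on $\nu$ variables, of size $\nu^{O(1)}$ and width $O(1)$, such that every polynomial within $1/3$ of it pointwise has degree $\Omega(\nu^{1-\delta})$.

Let $\nu=\lfloor B^{2-\alpha/4}\rfloor$, $D=\lceil\nu^{1-\alpha/4}\rceil$ and $J=\nu^2$. For large $B$ we have $B^{2-3\alpha/4}\le D<\nu$. Taking $\delta=\alpha/8$, we obtain a DNF $g:\{\pm1\}^\nu\to\{0,1\}$ of width $\omega=O_\alpha(1)$ and approximate degree greater than $D$.

**Step 1: two distributions with equal low-order moments.** By linear programming duality, there is a function $\psi$ on $\{\pm1\}^\nu$ that is orthogonal to all polynomials of degree at most $D$, with $\sum|\psi|=1$ and $\sum\psi g>1/3$. Twice its positive part and twice its negative part are probability measures. They have equal moments up to degree $D$, and their means of $g$ differ by more than $2/3$.

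Mix each, with weights $0.8,\,0.1,\,0.1$, with one fixed point of $g^{-1}(0)$ and one of $g^{-1}(1)$. The resulting measures $\mu_\pm$ still have equal moments up to degree $D$. The numbers $p_\pm=\mathbb E_{\mu_\pm}g$ lie in $[0.1,0.9]$ and satisfy $p_+-p_->1/2$. Put $\bar p=(p_++p_-)/2$.

**Step 2: separating their supports.** Fix $p\in[0.1,0.9]$. We claim that there are $J$ Bernoulli$(p)$ bits that are $D$-wise independent and whose average *always* lies within $1/8$ of $p$. (For sharper statements at $p=1/2$, see Boppana et al., 2016.)

Let $\mathcal G\subset\{0,1\}^J$ be the set where the average is that close to $p$. By Farkas' lemma, it suffices to show that every polynomial $R$ of degree at most $D$ that is nonnegative on $\mathcal G$ has $\mathbb ER\ge0$ under the product measure. The orthonormal $p$-biased characters of degree $j$ are bounded by $3^j$. Expanding $R$ in them gives $\|R\|_\infty\le(1+9J)^D\,\mathbb E|R|$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2e^{-J/32}$. So for large $\nu$,
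$$\mathbb ER\ge\big(1-4(1+9J)^De^{-J/32}\big)\,\mathbb E|R|\ge0,$$
which proves the claim.

For $y=\pm1$, draw such bits $b_1,\dots,b_J$ with $p=p_y$. Then draw blocks $z_j\sim\mu_y(\cdot\mid g=b_j)$ independently. Call the law of $z=(z_1,\dots,z_J)$ by the name $\lambda_y$.

Under $\lambda_y$, any $D$ blocks are independent with law $\mu_y$. Hence $\lambda_+$ and $\lambda_-$ have equal moments up to degree $D$. Moreover, everywhere on the support of $\lambda_y$,
$$y\Big(\frac1J\sum_jg(z_j)-\bar p\Big)\ge\frac18. \tag{7}$$

**Step 3: realization by attention.** Let $m\ge2$ be an integer. Inputs are indexed by addresses $a\in[m]^{J\times\nu}$ and masks $\beta\in\{\pm1\}^{J\times\nu}$. Teachers are indexed by $\xi\in\{\pm1\}^{J\times\nu\times m}$. Together they determine
$$z_{j,i}=\beta_{j,i}\,\xi_{j,i,a_{j,i}}. \tag{8}$$
Add a dummy index $i=0$ with $a_{j,0}=1$ and $\beta_{j,0}=\xi_{j,0,\cdot}=1$, so that $z_{j,0}=1$.

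Block $j$ of the input has one token for each term of $g$, and one default token. Thus $T=\nu^{O_\alpha(1)}$. Each token $\tau$ of block $j$ has a value and a score of the form $\sum_{i=0}^\nu c_{\tau,i}z_{j,i}$.

- A term with $w$ literals has value $1-\bar p$. Its score is $3-w$ plus the sum of its $\pm1$-valued literals. This is $3$ if the term is satisfied and at most $1$ otherwise.
- The default token has value $-\bar p$ and score $2$.

In both cases $\|c_\tau\|\le\kappa:=\omega+3$. The key of the token is
$$\mathsf k_\tau=\kappa^{-1}\sum_{i=0}^\nu c_{\tau,i}\,\beta_{j,i}\,e_{j,i,a_{j,i}}\in\mathbb R^{J(\nu+1)m}.$$

Put $b=\log(100T)$. Let $o_j$ be the softmax average of the values when the logits are $b$ times the score in block $j$, and $0$ outside it. If $g(z_j)=1$, the satisfied terms lead all other tokens by at least $b$. If $g(z_j)=0$, the default token does. Hence $|o_j-(g(z_j)-\bar p)|\le0.01$.

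There are two ways to produce these logits.

- *Rank one.* Take $m=2$ and all queries equal to the scalar $1$. Use the $J$ heads $Q_j=b\kappa\,\xi_j^\top$, each with weight $1/J$, where $\xi_j$ is $\xi$ with all blocks except $j$ set to zero.
- *Rank $J(\nu+1)m$.* Give the tokens of block $j$ the query $(\nu+1)^{-1/2}\sum_{i=0}^\nu e_{j,i,a_{j,i}}$. Use the single head $Q=b\kappa\sqrt{\nu+1}\,\mathrm{diag}(\xi)$.

By (6), both teachers output $\sqrt{T/3}\,J^{-1}\sum_jo_j$. Their spectral norms are at most $3b\kappa\sqrt{2(\nu+1)}=O_\alpha(\sqrt\nu\log\nu)$, which is at most $B$ for large $B$.

For each $\xi$, draw $y$ and $a$ uniformly and independently, draw $z\sim\lambda_y$, and define $\beta$ by (8). The data set is the support of this distribution. By (7), the teacher's margin on it is at least $(1/8-0.01)/\sqrt3>1/20$.

**Step 4: every feature map fails for some $\xi$.** Expand $\Psi(a,\beta)=\sum_S\widehat\Psi(a,S)\chi_S(\beta)$ in characters, over $S\subset[J]\times[\nu]$. Put $\psi_S=\mathbb E[y\chi_S(z)]$. Then $|\psi_S|\le1$, and $\psi_S=0$ for $|S|\le D$ by Step 2. By (8),
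$$\mathbb E[y\Psi]=\sum_S\psi_S\,\mathbb E_a\Big[\widehat\Psi(a,S)\prod_{(j,i)\in S}\xi_{j,i,a_{j,i}}\Big].$$
Distinct pairs $(S,a_S)$ give distinct characters of $\xi$. Average over uniform $\xi$, and apply Parseval's identity, Jensen's inequality, and Parseval's identity again:
$$\mathbb E_\xi\|\mathbb E[y\Psi]\|^2=\sum_S\psi_S^2\sum_{a_S}m^{-2|S|}\big\|\mathbb E[\widehat\Psi(a,S)\mid a_S]\big\|^2\le m^{-D}\,\mathbb E_a\sum_S\|\widehat\Psi(a,S)\|^2\le m^{-D}.$$
By (5), some $\xi$ gives $\mathrm{mar}(\Psi)\le m^{-D/2}$.

Finally, let $r_0=J(\nu+1)\le2B^6$. If $r\ge4r_0^2$, use the second realization with $m=\lfloor r/r_0\rfloor\ge\sqrt{2r}$. Its rank is at most $r$, its dimension is at most $2r+1$, and the margin is at most $(2r)^{-D/4}$. Otherwise $2r\le32B^{12}$, and the first realization gives margin at most $2^{-D/2}$ in dimension $2r_0+2$. For large $B$, the bound in either case is at most $(2r)^{-B^{2-\alpha}}$. ∎

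### D.3 Proof of Theorem 3(b)

**An oscillating sum of sigmoids.** Let $h=B/(4k)$ and $z_j=(j-\frac{k+1}2)h$ for $j\in[k]$. Partial fractions in the variable $e^z$ give
$$\rho(z):=\prod_{j=1}^k\tanh\frac{z-z_j}2=1-\sum_{j=1}^kb_j\,\mathrm{sig}(z_j-z),\qquad b_j=2\prod_{i\ne j}\coth\frac{z_j-z_i}2 .$$
For every $w>0$, monotonicity gives
$$\sum_{i\ge1}\log\coth(iw/2)\le\frac1w\int_0^\infty\log\coth(x/2)\,dx=\frac{\pi^2}{4w}.$$
Hence $|b_j|\le2e^{\pi^2/(2h)}$.

If $z$ is $h/2$ times a sum of $k$ signs, then the sign of $\rho(z)$ is the product of those signs. The distances $|z-z_j|$ take each value $(i-\frac12)h$, $i\ge1$, at most twice. So
$$|\rho(z)|\ge\prod_{i\ge1}\tanh^2(ih/4)\ge e^{-\pi^2/h}.$$

**Realization by attention.** Let $m$ be a power of two. Inputs are indexed by $a\in[m]^k$. Teachers are indexed by the $m^k$ matrices $\xi\in\{\pm1\}^{k\times m}$ whose rows are rows of a fixed Hadamard matrix. Put
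$$z=\frac h2\sum_i\xi_{i,a_i},\qquad u_a=\frac1{\sqrt2}\Big(1,\;k^{-1/2}\sum_ie_{i,a_i}\Big)\in\mathbb R^{1+km}.$$
The two tokens have keys $u_a$ and $0$, and values $1$ and $0$.

- If $r\le16k$, take $m=2$, both queries equal to $1$, and the row vector $Q_j=\sqrt2\,\big(z_j,\,-\frac{h\sqrt k}2\xi\big)$.
- Otherwise take the largest power of two $m$ with $km+1\le r$, both queries equal to $u_a$, and $Q_j=\mathrm{diag}(2z_j,\,-hk\,\xi)$.

In both cases the first token has logit $z_j-z$, the rank is at most $r$, and $\|3Q_j\|_{\rm op}\le4kh=B$. Also $m^5\ge2+r/k$.

By (6), head $Q_j$ outputs $\sqrt{T/3}\,\mathrm{sig}(z_j-z)$, and head $0$ outputs $\frac12\sqrt{T/3}$. So $\sqrt{T/3}\,\rho(z)$ is a combination of heads with total absolute weight at most $4ke^{\pi^2/(2h)}$. Normalizing gives a teacher for the labels $y_\xi(a)=\prod_i\xi_{i,a_i}$, with margin at least
$$\frac{e^{-3\pi^2/(2h)}}{4\sqrt3\,k}\ge\frac{e^{-60k/B}}{7k}\ge\frac{e^{-61k/B}}{7B}\ge\gamma .$$

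**Conclusion.** For uniform $a$, the $m^k$ functions $y_\xi$ are orthonormal. Bessel's inequality gives $\sum_\xi\|\mathbb E_a[y_\xi\Psi]\|^2\le1$. By (5), some $\xi$ gives $\mathrm{mar}(\Psi)\le m^{-k/2}\le(2+r/k)^{-k/10}$. ∎

## E Proofs for Section 5.2

### E.1 Proof of Theorem 4(a)

We keep the notation of Appendix B, with $\epsilon=\gamma/4$ and $s=\sigma^2=\epsilon/12$. The bound $|F'|\le4$ from the proof of Lemma 2 gives $|E(1)-g(W_\star)|\le\epsilon/3$.

If $|\mathrm{Im}\,\lambda|<\pi/(4B)$, all logits of $\lambda W_\star+\sigma G$ have imaginary part in $(-\pi/4,\pi/4)$. So $E$ is analytic on this strip and bounded there by $\sqrt2$. The map $\zeta\mapsto\mathrm{artanh}(\zeta)/B$ sends the unit disc onto the strip, and sends $\tanh B$ to $1$.

The Taylor coefficients of $E(\mathrm{artanh}(\zeta)/B)$ have modulus at most $\sqrt2$. Its truncation at degree $m=\lceil C_B\log(1/\epsilon)\rceil$, evaluated at $\tanh B$, is therefore within $\epsilon/3$ of $E(1)$. This truncation equals $\sum_{j\le m}w_jE_j$, where $w_j$ is the degree-$m$ truncation of $(\mathrm{artanh}(\zeta)/B)^j$ at $\tanh B$. Since $\mathrm{artanh}$ has nonnegative coefficients, $w_j\in[0,1]$.

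Put $\bar p=\sum_{j\le m}w_jp_{j,s}$. It reproduces $g(W_\star)$ within $2\epsilon/3$, and (2) gives
$$\mathbb E\,\bar p^2\le e^{2m+1}(2+r)^m(B^2/s)^m\le\exp\big(C_{B,r}\log^2(1/\epsilon)\big).$$
Truncate $\bar p$ as in Appendix B.2 and conclude as in Appendix B.3. The $U$-gradient does not depend on the initial decoders, so they play no role. ∎

### E.2 Proof of Theorem 4(b)

Let $\psi_t(W;X)=(a_t,\nabla_Wa_t)$, so that $\|\psi_t\|^2\le5$. Up to the order of indices, $\nabla_Wa_t=x_t\otimes\Sigma_t$, where $\Sigma_t$ is the covariance of the tokens under the attention weights of query $t$.

The $W$-gradient of a head is linear in $U_h$, and the second moment of $U_h$ is at most $I$. So the argument for (5), with the uniform distribution on the data, gives for every $H$
$$\mathbb E\,\Gamma(\theta_0)^2\le\max_t\mathbb E\,\Big\|\frac1n\sum_iy_i\psi_t(W;X_i)\Big\|^2,\qquad W=\sigma G. \tag{9}$$

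Let $C_1$ be a large absolute constant. Choose $\kappa\in[C_1\sqrt\gamma,2C_1\sqrt\gamma]$ with $1/\kappa$ an integer. For small $\gamma$ this is possible, and $\kappa\le1/10$. Let $T$ be any large multiple of $4/\kappa$. Put
$$\lambda=\log\frac{1+\kappa}{1-\kappa}\in[2\kappa,3\kappa],\qquad s=2\lambda\le1,\qquad C_0=24C_1 .$$

**Case 1: $\sigma^2\ge C_0\sqrt\gamma$.** Then $\varepsilon^2:=s/\sigma^2\le1/2$.

*The data.* Each position $t$ has a type $c(t)\in\{1,2\}$. Fix disjoint sets of positions $I_1,I_2$, each of size $\kappa T/2$, and split the other positions evenly between the two types. An example of kind $(c_1,c_2)$ gives type $c_1$ to $I_1$ and type $c_2$ to $I_2$. Its label is $+1$ exactly when $c_1=c_2$. Take $n=T$ examples, $T/4$ of each kind.

Let $\lambda_X$ be the log-ratio of the numbers of tokens of types $1$ and $2$ in $X$. It is $\pm\lambda$ for positive examples and $0$ for negative ones. Put $\rho_1=\frac12+\lambda_X/s\in[0,1]$ and $\rho_2=1-\rho_1$.

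The coordinate vectors $e_1,e_2$ are common to all examples. Each example also has $T+2$ private coordinate vectors $\zeta_1,\zeta_2,\xi_1,\dots,\xi_T$. Its tokens are the unit vectors
$$x_t=\sqrt{1-\varepsilon^2}\,e_{c(t)}+\varepsilon\Big(\sqrt{\rho_{c(t)}}\,\zeta_{c(t)}+\sqrt{1-\rho_{c(t)}}\,\xi_t\Big).$$

*The teacher.* The matrices $W_\pm=\pm(e_1+e_2)(e_1-e_2)^\top/(4(1-\varepsilon^2))$ have rank one and norm at most one. They shift the log-ratio of the two types by $\pm\frac12$. Put $Z_0=\sqrt{T(1-\varepsilon^2)/2}$. With decoder rows $(e_1-e_2)/\sqrt{2T}$, these heads output $Z_0\tanh((\lambda_X\pm\frac12)/2)$. With decoder rows $(e_1+e_2)/\sqrt{2T}$, any head outputs $Z_0$. Now
$$R(x):=\tanh\frac{x+1/2}2-\tanh\frac{x-1/2}2=\frac{2\sinh(1/2)}{\cosh x+\cosh(1/2)}$$
is even, lies in $[0,1]$, and satisfies $R(0)-R(\lambda)\ge c\lambda^2$. Hence
$$f(X)=\frac{Z_0}3\Big(\frac{R(0)+R(\lambda)}2-R(\lambda_X)\Big)$$
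belongs to $\mathcal F(1,1)$. Its margin is at least $c\kappa^2$, which is at least $\gamma$ when $C_1$ is large.

*Reduction to the common coordinates.* Fix $t$. Let $W_\circ$ be the $2\times2$ block of $W$ on the common coordinates, and let $\Pi$ restrict every tensor index to those coordinates. Put $\bar\psi_i=\mathbb E[\Pi\psi_t(W;X_i)\mid W_\circ]$.

For distinct examples, the supports of the tensors $\psi_t(W;X_i)$ meet only in the range of $\Pi$. The entries of $W$ on which they depend meet only in $W_\circ$. So their expected inner product is $\mathbb E\langle\bar\psi_i,\bar\psi_{i'}\rangle$, and
$$\mathbb E\Big\|\frac1n\sum_iy_i\psi_t(W;X_i)\Big\|^2\le\mathbb E\Big\|\frac1n\sum_iy_i\bar\psi_i\Big\|^2+\frac5n. \tag{10}$$
Let $\pi$ be the attention that query $t$ gives to type $1$. Then
$$\Pi a_t=\sqrt{1-\varepsilon^2}\,(\pi,1-\pi),\qquad\Pi\nabla_Wa_t=(1-\varepsilon^2)^{3/2}\,\pi(1-\pi)\,e_{c(t)}\otimes(e_1-e_2)^{\otimes2}.$$
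So $\Pi\psi_t$ depends only on $c(t)$ and $\pi$, and it is $C$-Lipschitz in $\pi$.

*The cancellation.* Let $w=W^\top x_t$. Write $\varepsilon\langle w,\zeta_c\rangle=\sqrt s\,g_c$ and $\varepsilon\langle w,\xi_\tau\rangle=\sqrt s\,g'_\tau$. The variables $g_c,g'_\tau$ are independent standard Gaussians, independent of the first two columns of $W$.

Let $Y_c$ be the average of $\exp\big(\sqrt{s(1-\rho_c)}\,g'_\tau-s(1-\rho_c)/2\big)$ over the positions $\tau$ of type $c$. It has mean one and variance at most $C/T$. Summing the exponentiated logits of each type gives
$$\log\frac\pi{1-\pi}=\Big[\lambda_X-\frac{s(\rho_1-\rho_2)}2\Big]+Z+\log\frac{Y_1}{Y_2},$$
$$Z=\sqrt{1-\varepsilon^2}\,(w_1-w_2)+\sqrt{s\rho_1}\,g_1-\sqrt{s\rho_2}\,g_2 .$$
The bracket vanishes by the choice of $\rho_1$.

Given $W_\circ$, the pair $(w_1,w_2)$ is Gaussian with covariance $sI$, and its mean is $\sqrt{1-\varepsilon^2}$ times row $c(t)$ of $W_\circ$. Also $\rho_1+\rho_2=1$. So the conditional law of $Z$ depends on the example only through $c(t)$. Furthermore,
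$$|\pi-\mathrm{sig}(Z)|\le2|Y_1-1|+2|Y_2-1|.$$
Therefore $\bar\psi_i$ is within $C/\sqrt T$ of a vector determined by $W_\circ$ and by the type of position $t$ in example $i$.

Among the examples with a given type at position $t$, the labels sum to zero. Thus the right side of (10) is at most $C/T$, and (9) gives the claim.

**Case 2: $\sigma^2<C_0\sqrt\gamma$.** Take the data set of Appendix D.3 with $B=r=1$, so that $m=2$, and with every row of $\xi$ equal to $(1,-1)$. Repeat each token $T/2$ times and pad with zero coordinates. The data remain $(1,1,\gamma)$-separable. The input $X$ is an affine function of the $k$ uniform signs $\xi_{i,a_i}$, and the label is their product.

Let $p=\lfloor k/2\rfloor-1$, which is of order $\log(1/\gamma)$. By (1), the Taylor polynomial of $\psi_t(\cdot;X)$ at $W=0$ of degree $p-1$ has degree at most $2p+1<k$ in $X$. It is therefore orthogonal to the label and contributes nothing to (9).

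Let $\beta=\max_\tau|x_t^\top Wx_\tau|$. By (1) and Lemma 1, the Taylor remainder has norm at most $(2p+3)(2\beta)^p$. There are only two distinct tokens, so $\mathbb E\beta^{2p}\le2(2p\sigma^2)^p$. By (9) and Jensen's inequality,
$$\mathbb E\,\Gamma(\theta_0)^2\le2(2p+3)^2\big(8pC_0\sqrt\gamma\big)^p\le\exp\big(-2c\log^2(1/\gamma)\big)$$
for all sufficiently small $\gamma$. ∎
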